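\documentclass[letterpaper, conference]{ieeeconf}

\usepackage[USenglish]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\U{\mathbb{U}}
\def\bu{\mathbf{u}}
\def\bw{\mathbf{w}}
\def\bd{\mathbf{d}}

\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textit{#1:} }{\hfill$\blacksquare$\par\smallskip}

\title{MPC-based motion planning with local solvers:\\ step-two systems and traps along rigid curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Model predictive control (MPC) with an artificial steady state on a reference path can drive a non-holonomic robot to its target, but the known guarantee requires a global minimizer of a non-convex program at every step.
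We ask for which robots local minimizers are enough.
We consider exactly sampled driftless systems, stage costs that are weighted sums of $q$-th powers, and solvers that may return any local minimizer no worse than the warm start.
Suppose that the input fields and their first Lie brackets span the state space, $q>2$, and the horizon is at least the number of velocity constraints plus three.
Then the robot always converges to the target, provided that a rank condition holds or the stage weights grow geometrically along the horizon.
For the differential wheeled robot with its published cost and input bounds, convergence is exponential from horizon three on.
In contrast, for the kinematic car and for robots with on-axle trailers, there are obstacle-free paths on which, for every horizon of at least two, a sequence of strict local minimizers makes the robot steer in place forever.
After a change of coordinates and a static feedback, such a trap exists for every bracket-generating system with two inputs and at least four states.
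\end{abstract}

\section{Introduction}
Artificial references allow model predictive control (MPC) to reach distant targets with a short horizon, see, e.g.,~\cite{Limon,Soloperto} and the tutorial~\cite{Krupa}.
Lorenzen, Alamo, Mammarella, and Dabbene~\cite{Lorenzen} adapted this idea to non-holonomic robots among obstacles.
They restrict the artificial steady state to the path of a global planner and prove convergence to the target under a controllability condition.
The online problem then no longer contains a path planning problem.

It is, however, still non-convex, and the proof uses its global minimizer, which a nonlinear programming solver cannot be expected to find.
For a fixed setpoint this matters little, since improving on a feasible warm start is essentially enough for convergence~\cite{Scokaert}.
With an artificial reference, the same argument only shows that the robot approaches the artificial steady state.
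That the latter advances is deduced in~\cite{Limon,Soloperto,Lorenzen} from optimality against a candidate which need not be close to the computed solution.
The convex formulation in~\cite{Berberich} avoids the issue, but needs a controllable linearization.
The designs tailored to non-holonomic systems in~\cite{Coron,Rosenfelder,Krendelsberger} have no artificial reference and are analyzed through the optimal value function.

We therefore ask for which robots the guarantee of~\cite{Lorenzen} survives if the solver returns local minimizers.
To our knowledge, this has not been studied.
We show that the answer depends on the Lie brackets of the system.
For systems of step two, Theorem~\ref{thm:pos} removes global optimality, given an explicit minimal horizon and either a rank condition or increasing stage weights.
For suitable costs, it also gives an exponential rate, where~\cite{Lorenzen} proves asymptotic convergence.
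Proposition~\ref{prop:horizon} shows that the horizon bound is optimal up to two steps.
For cars and trailers, Theorem~\ref{thm:neg} exhibits traps that persist for arbitrarily long horizons and large offset weights.
Corollary~\ref{cor:two} extends them, up to coordinates and feedback, to all bracket-generating two-input systems with at least four states.

The geometric ingredients have a long history.
Rigid curves, which admit no nearby admissible curves with the same endpoints, were studied in~\cite{BryantHsu}, and for trailers in~\cite{Pasillas}.
Our estimate along them follows the ideas of~\cite{BryantHsu,LiuSussmann}.
The index count used for step two is in the tradition of the second-order conditions in~\cite{AgrachevSarychev,Arutyunov}.
The closest results for piecewise constant inputs concern openness of the endpoint map in Carnot groups~\cite{Morbidelli,JSS}.
These works do not treat a receding horizon.
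There, the plans may shrink to zero, so that the estimates must be uniform, and every shift frees one input, which the solver might use to escape.

Section~\ref{sec:setup} fixes the setting and the solver model.
Section~\ref{sec:main} states the results, Section~\ref{sec:ex} applies them to three vehicles, and Section~\ref{sec:concl} concludes.
The proofs are in the appendix.

\section{Problem Setup}\label{sec:setup}
We consider the kinematic model
\begin{equation}\label{eq:sys}
  \dot x = X_u(x) = \sum_{i=1}^m u^{(i)} X_i(x), \quad x\in\R^n,\quad 2\le m<n,
\end{equation}
which has $n-m$ velocity constraints.
The input is held constant between samples, and the sampling period is absorbed into $u$.
Thus $x_{k+1}=f(x_k,u_k)$, where $f(\cdot,u)$ is the time-one flow of $X_u$.
We write $[X,Y]=Y'X-X'Y$ and denote by $D^j(x)$ the span at $x$ of the brackets of the $X_i$ of length at most $j$.
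The system has \emph{step two} at $x$ if $D^2(x)=\R^n$.
It is \emph{bracket generating} if at each $x$ some $D^j(x)$ equals $\R^n$.

The constraints are $u\in\U$ and $x\in\X$, where $\X$ includes collision avoidance and need not be convex.
The reference path is $p:[0,1]\to\R^n$, and the target is $x_T=p(1)$.
The path need not be kinematically feasible.

\begin{ass}\label{ass:setup}
The fields $X_i$ are smooth and pointwise linearly independent, and each $X_u$ is complete.
The set $\U$ is compact and convex with $0$ in its interior, and $\X$ is closed.
The path is $L_p$-Lipschitz and lies in the interior of $\X$.
\end{ass}

\begin{ass}\label{ass:cost}
The stage cost is
\[
  \ell(x,u)=\sum_{i=1}^n a_i|x^{(i)}|^q+\sum_{i=1}^m r_i|u^{(i)}|^q
\]
with $q\ge2$ and $a_i,r_i>0$.
The offset cost $V_o:[0,1]\to\R$ is continuous, convex, zero at $0$, and positive elsewhere.
\end{ass}

Let $\mu(s)=V_o(1-s)/(1-s)$ for $s<1$ and $\mu(1)=0$.
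For $s<1$ and $t\ge0$, convexity gives, whenever the arguments lie in $[0,1]$,
\begin{equation}\label{eq:slope}
\begin{aligned}
  V_o(1-s-t)&\le V_o(1-s)-t\mu(s),\\
  V_o(1-s+t)&\ge V_o(1-s)+t\mu(s).
\end{aligned}
\end{equation}

A \emph{plan} at the state $x$ is a pair $(\bu,s)$ with $\bu=(u_0,\dots,u_{N-1})$ and $s\in[0,1]$.
Its predicted states are $z_0=x$ and $z_{l+1}=f(z_l,u_l)$.
For $\gamma\ge1$, let
\[
  W(\bu)=\sum_{l=0}^{N-1}\gamma^l\,\ell(z_l-z_N,u_l).
\]
The online problem is
\begin{equation}\label{eq:ocp}
\begin{aligned}
  \min_{\bu,s}\ \ & J(\bu,s)=W(\bu)+V_o(1-s)\\
  \textrm{s.t.}\ \ & z_N=p(s),\quad u_l\in\U,\ z_l\in\X \ \text{ for all } l.
\end{aligned}
\end{equation}
For $\gamma=1$ this is the problem of~\cite{Lorenzen}, with steady-state input zero.
Weights that increase along the horizon are a known device, see, e.g.,~\cite{Alamir}.

The controllability condition of~\cite{Lorenzen} asks for $b,\varepsilon>0$ and $\sigma>1$ such that, whenever $\|x-p(s)\|\le\varepsilon$, some feasible plan $(\bu,s)$ satisfies
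\begin{equation}\label{eq:ctrl}
  W(\bu)\le b\|x-p(s)\|^\sigma.
\end{equation}
Under this condition, global minimizers yield $x_k\to x_T$~\cite[Thm.~1]{Lorenzen}.
The argument applies to any $\gamma\ge1$.
The cost decrease gives $\|x_k-p(s_k)\|\to0$, and comparison with $s_k+t(1-s_k)$ then gives $\limsup_k V_o(1-s_k)\le bL_p^\sigma t^{\sigma-1}$ for all small $t>0$.

If $(\bu,s)$ is feasible at $x$, the \emph{shifted plan} $((u_1,\dots,u_{N-1},0),s)$ is feasible at $f(x,u_0)$.
We model a warm-started local solver as follows.

\begin{defn}
A \emph{locally optimal closed loop} is a sequence $(x_k,\bu_k,s_k)_{k\ge0}$ such that $(\bu_k,s_k)$ is a local minimizer of~\eqref{eq:ocp} at $x_k$, the first input of $\bu_k$ takes $x_k$ to $x_{k+1}$, and the plan at time $k+1$ costs no more than the shifted plan.
\end{defn}

Such a sequence satisfies the constraints at all sampling times.
The question is whether it converges to $x_T$.

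\section{Main Results}\label{sec:main}
\subsection{Systems of step two}
For $\gamma=1$, a local solver might postpone its maneuver at every step.
The following rank condition excludes this.
Let $M(x;u,u')$ be the Jacobian of $f(f(x,u),u')$ with respect to $(u,u')$.

\begin{ass}\label{ass:rank}
There is $c>0$ such that $\|\lambda^\top M(x;0,u)\|\ge c\|u\|\|\lambda\|$ for all $\lambda\in\R^n$, all $u\in\U$, and all $x$ in a neighborhood of the path.
\end{ass}

For $n=3$, $m=2$, and step two along the path, this holds whenever $\U$ is small enough, i.e., for short sampling periods.
Indeed, column $i\le2$ of $M(x;0,u)$ is $X_i+O(\|u\|)$, and it differs from column $i+2$ by $\frac12[X_u,X_i]+O(\|u\|^2)$.

\begin{thm}\label{thm:pos}
Let Assumptions~\ref{ass:setup} and~\ref{ass:cost} hold, let the system have step two along the path, and let
\begin{equation}\label{eq:N}
  N\ge 2\left\lfloor\frac{n-m}{2}\right\rfloor+3.
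\end{equation}
Suppose that $\gamma>1$ or that Assumption~\ref{ass:rank} holds.
\begin{enumerate}
\item If $q>2$, every locally optimal closed loop converges to $x_T$.
\item If $q\ge4$ and $V_o(t)=c_ot^2$, there are $C>0$ and $\varrho\in(0,1)$ such that every locally optimal closed loop satisfies $\|x_k-x_T\|\le C\varrho^k$.
\item If $q=2$, the conclusion of 2) holds whenever $V_o(t)\ge c_ot$, with $c_o$ above a threshold independent of $V_o$.
\end{enumerate}
\end{thm}

The theorem needs no constraint qualification and no regularity of the obstacles.

\begin{rem}\label{rem:kkt}
Local minimizers cannot be replaced by first-order stationary points.
Let $x=p(s)$, let $p$ and $V_o$ be differentiable, and suppose that $p'(s)\notin D^1(x)$.
Then some $\lambda$ annihilates $D^1(x)$ and satisfies $\lambda^\top p'(s)=-V_o'(1-s)$.
With this multiplier, standing still satisfies the Karush--Kuhn--Tucker conditions.
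\end{rem}

The right-hand side of~\eqref{eq:N} is at most $n-m+3$.
The next result shows that $n-m+1$ steps can be necessary, even if three are enough for a global solver.

\begin{prop}\label{prop:horizon}
Let $3\le N\le\kappa$ be integers and $\gamma\ge1$.
There are a step-two system with $n-m=\kappa$, a cost with $q=4$, and a path in $\X=\R^n$ with $p(0)=x_0$, such that Assumptions~\ref{ass:setup} and~\ref{ass:cost} and condition~\eqref{eq:ctrl} hold, but some locally optimal closed loop does not converge to $x_T$.
\end{prop}

\subsection{Systems with a rigid steering motion}
We now consider robots with a steering input $w$ and a driving input $v$.
Fix $\bar s\in(0,1)$ and translate $p(\bar s)$ to the origin.

\begin{ass}\label{ass:steer}
With $x=(\tau,\xi)\in\R\times\R^{n-1}$ and $u=(w,v)\in\R^2$, the dynamics near the origin are
\begin{equation}\label{eq:steer}
  \dot\tau=w,\qquad \dot\xi=vY(\tau,\xi).
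\end{equation}
Some $\lambda\in\R^{n-1}$ satisfies $\lambda^\top Y(\tau,0)=0$ for all small $\tau$ and $\lambda^\top[Y,\partial_\tau Y](0)\ne0$.
Moreover, one of the following holds.
\begin{itemize}
\item[(a)] The path continues sideways: it has a right derivative at $\bar s$, and $(0,\lambda^\top)p'(\bar s)\ne0$.
\item[(b)] The path continues by driving: for $s$ slightly above $\bar s$, it moves strictly monotonically along the integral curve of $X_2=(0,Y)$ through the origin.
\end{itemize}
\end{ass}

By changing the signs of $\lambda$ and of $(\tau,w)$ if necessary, we arrange that $\lambda^\top[Y,\partial_\tau Y](0)<0$ and, in case (a), that $(0,\lambda^\top)p'(\bar s)<0$.

\begin{thm}\label{thm:neg}
Let Assumptions~\ref{ass:setup}, \ref{ass:cost}, and~\ref{ass:steer} hold.
There is $\delta>0$ such that, for all $N\ge2$, $\gamma\ge1$, and $d_0\in(0,\delta]$, some locally optimal closed loop satisfies
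\[
  x_k=(-\rho^kd_0,0),\qquad s_k=\bar s\qquad\text{for all }k,
\]
with $\rho\in(0,1)$.
In particular, $x_k\to p(\bar s)$.
Furthermore:
\begin{enumerate}
\item Each of its plans is a strict local minimizer.
For $k\ge1$, the segment from the shifted plan to the new plan is feasible, and $J$ strictly decreases along it.
\item In case (a), let $k\ge1$ and consider the set of feasible plans that cost no more than the shifted plan.
The new plan is the unique minimizer of $J$ on the connected component of this set that contains the shifted plan.
\end{enumerate}
The same $\delta$ works if $V_o$ is multiplied by a factor larger than one, or if the path is changed on $[0,\bar s)$ while Assumption~\ref{ass:setup} holds with the same $L_p$.
\end{thm}

Item 2) says that, once in the trap, even a solver which returns the best plan it can reach continuously without exceeding the cost of its warm start stays there.

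\begin{rem}\label{rem:start}
For small $d_0$, the last statement allows the path to begin with the uniformly parameterized segment from $x_0$ to the origin.
Then $p(0)=x_0$, as in~\cite{Lorenzen}, and the first plan can be reached from the resting plan $(0,0)$ along a feasible segment of decreasing cost.
\end{rem}

For two inputs, this structure is always present beyond dimension three.

\begin{cor}\label{cor:two}
Let~\eqref{eq:sys} be bracket generating with $m=2$, $n\ge4$, and fields as in Assumption~\ref{ass:setup}.
After a smooth change of coordinates and an invertible feedback $u=A(x)\tilde u$, there are a cost and a path in $\X=\R^n$, made of two segments with $p(0)=x_0$, with the following properties.
For all large $N$, global minimizers yield $x_k\to x_T$.
For all $N\ge2$, a locally optimal closed loop with properties 1) and 2) of Theorem~\ref{thm:neg} converges to a point different from $x_T$.
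\end{cor}

\section{Illustrative Examples}\label{sec:ex}
\subsection{Differential wheeled robot}
The model $\dot p_x=v\cos\theta$, $\dot p_y=v\sin\theta$, $\dot\theta=\omega$ has step two, and~\eqref{eq:N} reads $N\ge3$.
Assumption~\ref{ass:rank} holds if the robot turns by less than a full revolution per sample.
By symmetry, it suffices to check this at $x=0$.
Write the position as a complex number and let $g=\int_0^1e^{it\omega}dt$.
The columns of $M(0;0,(v,\omega))$ are
\[
  (1,0),\quad (ivg,1),\quad (g,0),\quad (v\,\partial_\omega g,1).
\]
Up to sign, the minors of columns $1,2,3$ and $1,2,4$ are $\omega$ and $v$ times $(1-\cos\omega)/\omega^2$.
This factor is bounded away from zero on compact subsets of $(-2\pi,2\pi)$.
As $M$ is bounded, the assumption follows.

The tuning in~\cite{Lorenzen} has $q=4$, $\gamma=1$, $V_o(t)=1000t^2$, and at most $0.38$~rad of rotation per sample.
With exact sampling, every locally optimal closed loop of that scheme therefore converges exponentially, for all $N\ge3$ and all Lipschitz paths with positive clearance.

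Horizon two is too short for any solver.
Two steps with zero net rotation displace the robot by $(v_0+v_1)g(\omega_0)$.
For $|\omega_0|<\pi$ this is never a nonzero lateral displacement, so the robot cannot advance on a lateral path.

\subsection{Kinematic car}
For the car
\[
  \dot p_x=v\cos\theta,\quad \dot p_y=v\sin\theta,\quad \dot\theta=v\tan\varphi,\quad \dot\varphi=w,
\]
let $\X=\{|\varphi|\le1\}$, with $\tan$ extended smoothly beyond this range.
The model has the form~\eqref{eq:steer} with $\tau=\varphi$.
At the origin, $\lambda=(0,1,0)$ gives $\lambda^\top[Y,\partial_\tau Y]=-1$.

Let the path first straighten the wheels, $p(s)=(0,0,0,s-\frac12)$ for $s\le\frac12$.
Let it continue either (a) sideways, $p(s)=(0,\frac12-s,0,0)$, or (b) straight ahead, $p(s)=(s-\frac12,0,0,0)$.
Path (b) can be followed exactly.
As in~\cite{Lorenzen}, take a sampling period of $0.2$, $N=10$, $\gamma=1$, $q=4$, and $V_o(t)=1000t^2$.
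Use unit weights on the states and the physical inputs, so that $r_i=625$, and allow steering rates of $0.4$~rad/s.

The constants of Lemma~\ref{lem:scalar} obey $\Lambda_1=626$ and $\Lambda_{j+1}=1+(625^{-1/3}+\Lambda_j^{-1/3})^{-3}$.
This gives $\Lambda_9\approx3.01$ and $\rho=(1+(\Lambda_9/625)^{1/3})^{-1}\approx0.86$.
Condition~\eqref{eq:small} below holds for all $d\le\frac12$, as $\mu(\frac12)=500$.
The local Lemma~\ref{lem:rigid}(i) can be replaced by a global identity.
For $\varphi<0$, the highest point of the turning circle has ordinate
\[
  H=p_y-\frac{1-\cos\theta}{\tan\varphi},\quad\text{and}\quad \dot H=\frac{1-\cos\theta}{\sin^2\varphi}\,w.
\]
This is an instance of the Tait--Kneser theorem on nested osculating circles~\cite{Ghys}.
On a plan with all $w_l>0$ and $s>\frac12$, $H$ starts at zero and tends to the final value of $p_y$, because $\theta=O(\varphi^2)$ at the end.
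That value is therefore positive unless $v\equiv0$, so no such plan ends on path (a) or (b).
The proof of item 1) of Theorem~\ref{thm:neg} thus applies with $d_0=\frac12$.
On both paths, strict local minimizers produce $\varphi_k=-\frac12\rho^k$ while the car never moves.

A global solver does reach the target, since~\eqref{eq:ctrl} holds with $\sigma=4/3$ for $N\ge4$.
To see this, let $\chi_1,\dots,\chi_4$ be the arc length and the lateral, heading, and steering errors relative to the turning circle (or line) of $p(s)$, whose steering angle is $\varphi_s$.
Scale them by $\epsilon,\epsilon^3,\epsilon^2,\epsilon$, and the inputs by $\epsilon$.
The scaled dynamics extend smoothly to $\epsilon=0$, where they read
\[
  \dot\chi_1=v,\quad\dot\chi_2=v\chi_3,\quad\dot\chi_3=v\chi_4/\cos^2\varphi_s,\quad\dot\chi_4=w.
\]
The inputs $v=(1,1,1,-3)$, $w=0$ return the origin to itself.
The endpoint map has full rank there, since the first three steps form a sampled triple integrator.
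By the implicit function theorem, a fixed ball of scaled states can be steered to the origin with bounded inputs, uniformly in $s$ and small $\epsilon$.
Taking $\epsilon=C\|x-p(s)\|^{1/3}$ gives $W=O(\epsilon^4)$.

\subsection{Robot with trailers}
Attach a trailer at the axle of the differential wheeled robot, so that $\dot\theta_1=(v/b_1)\sin(\theta-\theta_1)$ with hitch length $b_1$.
At any configuration, the model has the form~\eqref{eq:steer}, with $\tau$ the heading offset and $\xi$ the offset of $(p_x,p_y,\theta_1)$.
If the trailer angle there is $\bar\theta_1$, take $\lambda=(-\sin\bar\theta_1,\cos\bar\theta_1,-b_1)$.
Then $\lambda^\top Y(\tau,0)=0$ and $\lambda^\top[Y,\partial_\tau Y]=-1/b_1$.
For further trailers, pad $\lambda$ with zeros.
By Theorem~\ref{thm:neg}, a small turn in place followed by a straight line is a trap.
Hence a single trailer destroys the guarantee of Theorem~\ref{thm:pos}.

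\section{Conclusions and Future Work}\label{sec:concl}
Under the hypotheses of Theorem~\ref{thm:pos}, which cover the differential wheeled robot, MPC along a reference path needs only local minimizers.
For cars and trailers, the controllability condition that suffices for a global solver does not suffice for a local one, even without obstacles.

Several questions remain.
The trapped states lie on a steering curve through the path, and we do not claim that the traps attract an open set of states or persist under noise.
We have assumed exact sampling and exact local minimizers.
Finally, systems with at least three inputs and step at least three are not classified by our results.

\appendix
We first prove two lemmas and Theorem~\ref{thm:pos}, and then two lemmas and the negative results.
The positive constants $c,C$ may change from line to line.
For a feasible plan, let $e_l=\|z_l-z_N\|+\|u_l\|$ and $e=\max_{l<N}e_l$, so that $ce^q\le W\le Ce^q$.
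The value $e$ is bounded over all feasible plans at all states, because the $z_l$ are obtained from the compact path by backward flows with inputs in $\U$.

\begin{lem}\label{lem:slope}
Let Assumptions~\ref{ass:setup} and~\ref{ass:cost} and~\eqref{eq:N} hold, with step two along the path.
There are $\varepsilon\in(0,1]$ and $C_1$, independent of $V_o$, such that every local minimizer with $e\le\varepsilon$ satisfies $\mu(s)\le C_1e^{q-2}$, where $0^0=1$.
\end{lem}

\begin{pf}
Let $E(\bu)=z_N$ be the endpoint map from $x$.

\textit{Step 1:} We claim that there is $c>0$ such that, for $x$ near the path, $\bu$ near zero, and $\|\lambda\|=1$,
\begin{equation}\label{eq:alt}
  \|\lambda^\top E'(\bu)\|\ge c\quad\text{or}\quad\lambda^\top E''(\bu)[\bd,\bd]\le-c
\end{equation}
for some unit vector $\bd\in\ker E'(\bu)$.

Suppose not.
Along a violating sequence, choose subspaces of $\ker E'(\bu)$ of dimension $mN-n$ and pass to the limit.
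This gives a point $x$ on the path, a unit $\lambda$ that annihilates $D^1(x)$, and a subspace $T\subset\ker E'(0)$ of dimension $mN-n$ on which $\lambda^\top E''(0)$ is positive semidefinite.
Since $\ker E'(0)=\{\bd:\sum_ld_l=0\}$, the codimension of $T$ in this kernel is $n-m$.
On the kernel, expanding the flows to second order gives
\[
  E''(0)[\bd,\bd]=\sum_{l<l'}[X_{d_l},X_{d_{l'}}](x).
\]
By step two, $\beta=\lambda^\top[X_i,X_j](x)<0$ for some ordered pair $i,j$.
Restrict the $d_l$ to these two input coordinates, identified with $\mathbb{C}$, and take $d_l=P_{l+1}-P_l$, where
\[
  P_l=\sum_{0<\nu<N/2}c_\nu\big(e^{2\pi\mathrm{i}\nu l/N}-1\big),\qquad c_\nu\in\mathbb{C}.
\]
Then $\sum_ld_l=0$, and $\lambda^\top E''(0)[\bd,\bd]$ equals
\[
  \beta\sum_{l=0}^{N-1}\operatorname{Im}(\bar P_lP_{l+1})=\beta N\sum_\nu|c_\nu|^2\sin\frac{2\pi\nu}{N}.
\]
The form is thus negative definite on a subspace of the kernel of real dimension $2\lfloor(N-1)/2\rfloor$.
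By~\eqref{eq:N}, this exceeds $n-m$.
The subspace therefore meets $T$ nontrivially, a contradiction.

\textit{Step 2:} Let $(\bu^*,s^*)$ be a local minimizer with $s^*<1$ and $e\le\varepsilon$.
For small $\varepsilon$, \eqref{eq:alt} and the constraints $\U$, $\X$ hold for all $\bu$ near $\bu^*$.
Take a small compact neighborhood in which $(\bu^*,s^*)$ is optimal, and let $(\bu^K,s^K)$ minimize on it
\[
  J(\bu,s)+\tfrac K2\|E(\bu)-p(s)\|^2+\|\bu-\bu^*\|^4+(s-s^*)^2.
\]
As $K\to\infty$, every limit point is feasible, and its cost plus the last two terms is at most $J(\bu^*,s^*)$.
Hence $(\bu^K,s^K)\to(\bu^*,s^*)$.

Put $\lambda_K=K(E(\bu^K)-p(s^K))$.
Increasing $s^K$ by $t$ raises the penalty by at most $L_p\|\lambda_K\|t+O(t^2)$.
With~\eqref{eq:slope}, minimality gives
\[
  L_p\|\lambda_K\|\ge\mu(s^*)-o(1).
\]
The optimality conditions in $\bu$ at $\bu^K$ give $W'+\lambda_K^\top E'=o(1)$ and, for unit $\bd\in\ker E'$,
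\[
  W''[\bd,\bd]+\lambda_K^\top E''[\bd,\bd]\ge-o(1).
\]
In either case of~\eqref{eq:alt}, we obtain
\[
  c\|\lambda_K\|\le\|W'(\bu^*)\|+\|W''(\bu^*)\|+o(1).
\]
By Assumption~\ref{ass:cost}, the right-hand side is at most $Ce^{q-2}+o(1)$.
Let $K\to\infty$.
\end{pf}

\begin{lem}\label{lem:decr}
Let Assumptions~\ref{ass:setup} and~\ref{ass:cost} hold, and let $\gamma>1$ or Assumption~\ref{ass:rank} hold.
There is $\vartheta>0$ such that shifting any local minimizer lowers its cost by at least $\vartheta W$.
\end{lem}

\begin{pf}
If $\ell_l$ denotes the $l$-th stage cost, the decrease is $\ell_0+\sum_{l\ge1}(\gamma^l-\gamma^{l-1})\ell_l$.
For $\gamma>1$, take $\vartheta=1-1/\gamma$.
For $\gamma=1$, it suffices to prove $e_l\le Ce_{l-1}$ for $1\le l<N$.

Since $e$ is bounded, we may assume that $\epsilon=e_{l-1}$ is small.
Clearly $\|z_l-z_N\|\le C\epsilon$.
Write $u=u_l$ and suppose that $\|u\|>C_0\epsilon$ with $C_0$ large.
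The matrix $M=M(z_{l-1};u_{l-1},u)$ differs from $M(z_{l-1};0,u)$ by $O(\epsilon)$.
Hence it has a right inverse of norm at most $C/\|u\|$.
The point $f(f(z_{l-1},tu),(1-t)u)$ does not depend on $t$, so $M$ maps $(u,-u)$ to a vector of size $O(\epsilon\|u\|)$.
Therefore $\ker M$ contains a vector $(u+\alpha,-u+\beta)$ with $\|\alpha\|+\|\beta\|\le C\epsilon$.

By the implicit function theorem, this vector is tangent to a curve of pairs $(u_{l-1},u_l)$ that leaves $z_{l+1}$ unchanged.
The curve is feasible for small $t\ge0$.
Indeed, $u_{l-1}$ and $z_l$ are interior points, and $u_l(t)=(1-t)u+t(\beta+o(1))\in\U$ by convexity.
The derivative of $J$ along the curve is at most
\[
  C\epsilon^{q-1}\|u\|-q\,\ell(0,u)+C\epsilon\|u\|^{q-1}.
\]
For large $C_0$ this is negative, which contradicts local minimality.
Thus $\|u_l\|\le C_0\epsilon$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:pos}]
Let $J_k$ and $W_k$ be the values at time $k$.
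By Lemma~\ref{lem:decr}, $J_{k+1}\le J_k-\vartheta W_k$.
Hence $W_k\to0$, and $e\to0$ along the closed loop.
If $q>2$, Lemma~\ref{lem:slope} gives $V_o(1-s_k)\le\mu(s_k)\to0$, so $s_k\to1$.
Item 1) follows from
\begin{equation}\label{eq:dist}
  \|x_k-x_T\|\le CW_k^{1/q}+L_p(1-s_k).
\end{equation}

For items 2) and 3), we show that $V_o(1-s)\le CW$ at every local minimizer.
If $e>\varepsilon$, this holds because $W\ge c\varepsilon^q$.
Let $e\le\varepsilon$.
In item 2), Lemma~\ref{lem:slope} gives
\[
  V_o(1-s)=\mu(s)^2/c_o\le Ce^{2q-4}\le Ce^q.
\]
In item 3), it forces $s=1$ as soon as $c_o>C_1$.
In both cases $J_k\le CW_k$, so $J_k$ decays geometrically.
The initial cost is uniformly bounded, and $c_o(1-s_k)^2\le J_k$.
The claim follows from~\eqref{eq:dist}.
\end{pf}

For the negative results, we use a scalar problem.
Given weights $a,r>0$, let
\[
  \Lambda_j=\min_{g_0=1,\ g_j=0}\ \sum_{l=0}^{j-1}\gamma^l\big(a|g_l|^q+r|g_l-g_{l+1}|^q\big).
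\]
The minimizer is unique by strict convexity.
Let $\bw^j$ be the sequence of its decrements $w_l=g_l-g_{l+1}$.

\begin{lem}\label{lem:scalar}
Let $N\ge2$.
Every sequence with $g_0=1$, $g_N=0$, and some $w_i\le0$ costs at least $\Lambda_{N-1}$, with equality only for the decrements $(\bw^{N-1},0)$.
Moreover, $\Lambda_N<\Lambda_{N-1}$, and all entries of $\bw^N$ are positive.
\end{lem}

\begin{pf}
By induction, starting from $\bw^1=(1)$, we may assume that $\bw^{N-1}$ is positive.
Let $w_i\le0$ and set $\hat g_l=\max\{0,\min_{j\le l}g_j\}$.
Then $\hat g_l\le|g_l|$, $0\le\hat g_l-\hat g_{l+1}\le|w_l|$, and $\hat g_{i+1}=\hat g_i$.
Deleting step $i$ from $\hat g$ does not increase the cost, since $\gamma\ge1$.
This proves the lower bound.

Equality requires that $|g_l|=\hat g_l$ for all $l$, that $\hat g_i=0$, and that the shortened sequence is optimal.
That sequence is strictly decreasing.
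Hence $i=N-1$ and $g=\hat g$, as claimed.

In this sequence, raising $g_{N-1}$ from zero lowers the cost to first order, because $q>1$.
Thus $\Lambda_N<\Lambda_{N-1}$, and the first statement shows that $\bw^N$ is positive.
\end{pf}

\begin{lem}\label{lem:rigid}
Let Assumption~\ref{ass:steer} hold.
There are an open neighborhood $\Omega$ of the origin and a smooth function $F$ on $\Omega$, with $F(0)=0$, $F'(0)=(0,\lambda^\top)$, and $X_2F=0$, such that the following holds for all $N\ge2$ and all predicted trajectories that start on the $\tau$-axis and stay in $\Omega$ in continuous time.
\begin{itemize}
\item[(i)] If all $w_l>0$, then $F(z_N)\ge0$, with equality only if $z_N$ lies on the axis.
\item[(ii)] Let $\tilde\bu$ generate such a trajectory, with all $v_l=0$, $w_0,\dots,w_{N-2}>0$, and $w_{N-1}=0$.
For all $\bu$ near $\tilde\bu$, the endpoint $z_N=(\tau_N,\xi_N)$ satisfies $F(z_N)\ge-\|\xi_N\|^2$.
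\end{itemize}
\end{lem}

Part (ii) shows that the input freed by the shift is not enough to move sideways.

\begin{pf}
Let the columns of a matrix $B$ complete $Y(0)$ to a basis.
Define local coordinates $(\tau,y,\eta)$ by letting $\xi$ be the point reached from $B\eta$ after following $Y(\tau,\cdot)$ for time $y$.
Then $X_2=\partial_y$, and the axis is $\{y=0,\eta=0\}$.
Set $F=\lambda^\top B\eta$, so that $X_2F=0$.
On the axis, $F=0$ and, because $\lambda^\top Y(\tau,0)=0$, also $\partial_\xi F=\lambda^\top$.

Recall that $X_1$ is the derivative in $\tau$ at fixed $\xi$.
Hence $G=X_1F$ vanishes on the axis together with its differential.
From $X_2F=0$ we get $X_2G=-[X_1,X_2]F$ and
\[
  \partial_y^2G(0)=-\lambda^\top[Y,\partial_\tau Y](0)>0.
\]
On a small box $\Omega$, Taylor's formula therefore gives
\[
  G\ge2cy^2-C\|\eta\|^2,\qquad |G|\le C\|\xi\|^2.
\]

Consider a time interval, starting at $0$, on which $w\ge0$.
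Put $I=\int wy^2dt$ and $S=\int w\,dt$, where $S$ is at most the width of $\Omega$.
Since $X_2\eta=0$ and $X_1\eta$ vanishes on the axis, $\|\dot\eta\|\le Cw(|y|+\|\eta\|)$.
The Gronwall and Cauchy--Schwarz inequalities give $\|\eta\|^2\le CSI$.
After shrinking $\Omega$, the final value of $F$ is thus
\begin{equation}\label{eq:F}
  \int wG\,dt\ge(2c-CS^2)I\ge cI.
\end{equation}
If $I=0$ and $w>0$, then $y\equiv0$ and $\eta\equiv0$.
This proves (i).

For (ii), the constants may depend on $\tilde\bu$.
Let $v'=(v_0,\dots,v_{N-2})$.
On $[0,N-1]$, the function $y(\cdot)$ depends smoothly on the inputs and vanishes if $v'=0$.
Its derivative in $v'$ at $\tilde\bu$ is injective: if $v_j$ is the first nonzero entry of a variation, the linearized $y$ leaves zero at time $j$ with slope $v_j$.
By~\eqref{eq:F}, $F(z_{N-1})\ge c\|v'\|^2$ near $\tilde\bu$.

We may assume $\|Y-Y(0)\|\le\|Y(0)\|/2$ on $\Omega$.
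Then $\xi_N-\xi_{N-1}=v_{N-1}\int_{N-1}^NY\,dt$ gives $|v_{N-1}|\le C(\|v'\|+\|\xi_N\|)$.
A bound of the same form follows for $\|\xi\|$ during the last step.
Hence
\[
  F(z_N)\ge c\|v'\|^2-C|w_{N-1}|\big(\|v'\|^2+\|\xi_N\|^2\big),
\]
which proves (ii) for small $|w_{N-1}|$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:neg}]
Let $a,r$ be the weights of $\tau$ and $w$, and write $\bar\mu=\mu(\bar s)$ and $\bar V=V_o(1-\bar s)$.
Fix $x=(-d,0)$ with $0<d\le\delta$.
Since $\Lambda_{N-1}\le a+r$, we can choose $\delta$, independently of $N$ and $\gamma$, such that
\begin{equation}\label{eq:small}
  2q\Lambda_{N-1}L_p(2d)^{q-1}\le\bar\mu.
\end{equation}
Define two plans with all $v_l=0$ and $s=\bar s$.
The plan $\pi^*$ steers by $d\bw^N$, and the plan $\tilde\pi$ steers by $(d\bw^{N-1},0)$.
For small $\delta$ both are feasible, with costs $\Lambda_Nd^q+\bar V$ and $\Lambda_{N-1}d^q+\bar V$.
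Let $\Sigma$ be the set of feasible plans with $J\le J(\tilde\pi)$, and let $\Sigma^-=\Sigma\cap\{s\le\bar s\}$.

\textit{Plans in $\Sigma^-$:}
Take such a plan and let $\Delta=\bar s-s$.
By~\eqref{eq:slope}, $W+\bar\mu\Delta\le\Lambda_{N-1}d^q$.
With~\eqref{eq:small}, this gives $\|p(s)\|\le L_p\Delta\le d/2$.
It also gives $e\le Cd$, with $C$ independent of $N$ and $\gamma$.
For small $\delta$, the trajectory therefore stays in $\Omega$.

The total steering $d'=\sum_lw_l$ satisfies $|d'-d|\le L_p\Delta$.
By~\eqref{eq:small}, $\Lambda_j|d'^q-d^q|\le\bar\mu\Delta/2$ for $j\in\{N-1,N\}$.
Split $W=W^\tau+W^\xi$ into the terms in $(\tau,w)$ and those in $(\xi,v)$.
Then
\begin{equation}\label{eq:key}
  J-\bar V-\Lambda_jd^q\ge(W^\tau-\Lambda_jd'^q)+W^\xi+\tfrac12\bar\mu\Delta.
\end{equation}
For $j=N$, the three terms on the right are nonnegative, and they all vanish only at $\pi^*$.
So $\pi^*$ is the unique minimizer of $J$ on $\Sigma^-$.
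For $j=N-1$, the left-hand side is nonpositive.
If some $w_l\le0$, Lemma~\ref{lem:scalar} shows that all three terms vanish and that the plan is $\tilde\pi$.
Hence every plan in $\Sigma^-$ other than $\tilde\pi$ has all $w_l>0$.

\textit{No nearby plan passes $\bar s$:}
For $s$ slightly above $\bar s$, we have $F(p(s))\le-c(s-\bar s)$ in case (a).
In case (b), $F(p(s))=0$ and $p(s)$ is off the axis.
By Lemma~\ref{lem:rigid}(i), all feasible plans near a point of $\Sigma^-\setminus\{\tilde\pi\}$ thus have $s\le\bar s$.
As $J(\pi^*)<J(\tilde\pi)$, the feasible plans near $\pi^*$ lie in $\Sigma^-$.
So $\pi^*$ is a strict local minimizer.
The segment from $\tilde\pi$ to $\pi^*$ is feasible, and $J$ strictly decreases along it by strict convexity.

In case (a), Lemma~\ref{lem:rigid}(ii) shows that a feasible plan near $\tilde\pi$ with $s>\bar s$ would satisfy
\[
  -c(s-\bar s)\ge F(p(s))\ge-L_p^2(s-\bar s)^2.
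\]
This is impossible for $s$ near $\bar s$.
Hence $\Sigma^-$ is both open and closed in $\Sigma$.
It therefore contains the connected component of $\tilde\pi$, which in turn contains $\pi^*$.

\textit{Closed loop:}
The first input of $\pi^*$ leads to $(-\rho d,0)$, where $\rho=1-w^N_0\in(0,1)$ by Lemma~\ref{lem:scalar}.
By the principle of optimality, the remaining entries of $\bw^N$ are $\rho\bw^{N-1}$.
So the shift of $\pi^*$ is the plan $\tilde\pi$ of the new state, and items 1) and 2) follow by induction.
The choice of $\delta$ involved $V_o$ and the path before $\bar s$ only through $\bar\mu$ and $L_p$ in~\eqref{eq:small}, which gives the last statement.
\end{pf}

For Remark~\ref{rem:start}, consider the plans that steer by $td_0\bw^N$ with $s=t\bar s$, $t\in[0,1]$.
Their cost $t^q\Lambda_Nd_0^q+V_o(1-t\bar s)$ is decreasing by~\eqref{eq:slope}, \eqref{eq:small}, and $d_0\le L_p\bar s$.

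\begin{pf}[Proof of Corollary~\ref{cor:two}]
On the open set where $\dim D^2$ is maximal, $D^2$ is a smooth distribution of rank at most $3<n$.
If $D^3=D^2$ throughout this set, all brackets would lie in $D^2$ there.
Hence there are a point $\bar x$ and a covector $\lambda_0$ that annihilates $D^2(\bar x)$ but not $D^3(\bar x)$.

\textit{Steering form:}
We use the regular abnormal curve of~\cite{LiuSussmann}.
Let $Z=[X_1,X_2]$ and solve $\dot x=X_u(x)$, $\dot\lambda^\top=-\lambda^\top X_u'(x)$ from $(\bar x,\lambda_0)$ with
\[
  u=\big(\lambda^\top[X_2,Z],\,-\lambda^\top[X_1,Z]\big),
\]
which is nonzero for small $|t|$.
For any field $V$, the derivative of $\lambda^\top V$ is $\lambda^\top[X_u,V]$.
Hence $\lambda^\top Z\equiv0$, and then $\lambda^\top X_1\equiv\lambda^\top X_2\equiv0$.

Extend $u$ from this short arc to a smooth function of $x$.
This gives a field $\tilde X_1$ in $D^1$ with the arc as an integral curve.
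Choose coordinates centered at $\bar x$ with $\tilde X_1=\partial_\tau$, and complete $\tilde X_1$ to a frame of $D^1$ by a field $(0,Y)$.
Since $\lambda(t)$ annihilates $D^1$, it also solves the adjoint equation of $\tilde X_1$.
In the new coordinates it is therefore a constant $(0,\lambda)$ with $\lambda^\top Y(\tau,0)=0$.
At the origin, it annihilates $\tilde X_1$, $Y$, $\partial_\tau Y$, and $\partial_\tau^2Y$, but not $D^3$.
Thus $\lambda^\top[Y,\partial_\tau Y](0)\ne0$.

Cut off the nonlinear part of the coordinate change and the non-constant part of the feedback matrix outside a small ball.
Both become globally defined and invertible, and the fields remain complete.

\textit{Path and cost:}
Suppose that $D^j(\bar x)=\R^n$.
We use the Chow--Rashevskii theorem in the quantitative form given by commutators of flows, see~\cite{Jean}.
There are $N_1$, $C$, and a neighborhood of $\bar x$ in which any two points $x,x'$ are joined by at most $N_1$ arcs of the input fields or their negatives, each of duration at most $C\|x-x'\|^{1/j}$.
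For $q>j$ and $N\ge N_1$, condition~\eqref{eq:ctrl} thus holds with $\sigma=q/j$ on any path in this neighborhood, and global minimizers converge.
Let the second half of the path be a short segment from the origin as in case (a), and let the first half be as in Remark~\ref{rem:start}.
Theorem~\ref{thm:neg} gives the trap.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:horizon}]
Consider the step-two system
\[
  \dot\alpha=w,\qquad\dot\beta=v,\qquad\dot\zeta=\alpha v,
\]
with $\alpha,w\in\R$ and $\beta,\zeta,v\in\R^\kappa$.
One step changes $\zeta$ by $\frac12(\alpha_l+\alpha_{l+1})v_l$.
Let $x_0$ have small negative entries $\beta^{(1)},\dots,\beta^{(N-1)}$ and all other entries zero.
Take a piecewise linear path in $\{\alpha=0\}$ that starts at $x_0$.
Its last segment runs along the $\zeta^{(\kappa)}$-axis and crosses the origin at an interior parameter $\bar s$.

From a state at distance $\epsilon$ of $p(s)$, choose $(\alpha_1,\alpha_2,\alpha_3)=(\sqrt\epsilon,-\sqrt\epsilon,0)$ and $v_0=0$.
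Use $v_2$ to correct $\zeta$ and $v_1$ to correct $\beta$.
All inputs are $O(\sqrt\epsilon)$, so~\eqref{eq:ctrl} holds with $\sigma=2$.

Let all input weights be one.
Consider the plan with $w=0$ and $s=\bar s$ that takes each $\beta^{(i)}$ to zero along the minimizer of the scalar problem for its weight.
In that problem, $ag_1^q\le1$ for every horizon, because $\Lambda_j\le a+1$.
By the principle of optimality, $g_{l+1}/g_l\to0$ as $a\to\infty$.
The $N-1$ positive functions $a\mapsto g_{l-1}-g_{l+1}$, $1\le l<N$, thus have strictly decreasing orders of magnitude and are linearly independent.
We can therefore choose the weights of $\beta^{(1)},\dots,\beta^{(N-1)}$ such that the matrix
\[
  \big(v^{(i)}_{l-1}+v^{(i)}_l\big)_{i,l=1}^{N-1}
\]
is invertible.

For a nearby feasible plan, this matrix is still invertible, $\alpha_0=\alpha_N=0$, and
\[
  \zeta_N=\tfrac12\sum_{l=1}^{N-1}\alpha_l(v_{l-1}+v_l).
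\]
The first $N-1$ entries of $\zeta_N$ vanish, since $\kappa\ge N$.
Hence all $\alpha_l=0$, so $\zeta_N=0$ and $s=\bar s$.
Among such plans, $W$ is a sum of scalar costs, which our plan minimizes.
It is thus a local minimizer.

Applying its first input multiplies each $\beta^{(i)}$ by a fixed factor in $(0,1)$, which only rescales the rows of the matrix.
The construction therefore repeats, and each new plan improves on the shifted one by Lemma~\ref{lem:scalar}.
This closed loop converges to the origin, which is not the target.
\end{pf}

\begin{thebibliography}{99}
\bibitem{Limon} D. Limon, A. Ferramosca, I. Alvarado, and T. Alamo, ``Nonlinear MPC for tracking piece-wise constant reference signals,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{Soloperto} R. Soloperto, J. K\"ohler, and F. Allg\"ower, ``A nonlinear MPC scheme for output tracking without terminal ingredients,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
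\bibitem{Krupa} P. Krupa, J. K\"ohler, A. Ferramosca, I. Alvarado, M. N. Zeilinger, T. Alamo, and D. Limon, ``Model predictive control for tracking using artificial references: Fundamentals, recent results and practical implementation,'' arXiv:2406.06157, 2024.
\bibitem{Lorenzen} M. Lorenzen, T. Alamo, M. Mammarella, and F. Dabbene, ``MPC-based motion planning for non-holonomic systems in non-convex domains,'' arXiv:2510.18402, 2025.
\bibitem{Scokaert} P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, ``Suboptimal model predictive control (feasibility implies stability),'' \emph{IEEE Trans. Autom. Control}, vol. 44, 1999.
\bibitem{Berberich} J. Berberich, J. K\"ohler, M. A. M\"uller, and F. Allg\"ower, ``Linear tracking MPC for nonlinear systems Part I: The model-based case,'' arXiv:2105.08560, 2021.
\bibitem{Coron} J.-M. Coron, L. Gr\"une, and K. Worthmann, ``Model predictive control, cost controllability, and homogeneity,'' \emph{SIAM J. Control Optim.}, vol. 58, 2020.
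\bibitem{Rosenfelder} M. Rosenfelder, H. Ebel, J. Krauspenhaar, and P. Eberhard, ``Model predictive control of non-holonomic vehicles: Beyond differential-drive,'' arXiv:2205.11400, 2022.
\bibitem{Krendelsberger} E. F. P. Krendelsberger, J. Krauspenhaar, L. Bold, M. Rosenfelder, P. Eberhard, H. Ebel, and K. Worthmann, ``Model predictive control: Systematic design tailored to nonholonomic systems,'' arXiv:2610.29728, 2026.
\bibitem{BryantHsu} R. L. Bryant and L. Hsu, ``Rigidity of integral curves of rank 2 distributions,'' \emph{Invent. Math.}, vol. 114, 1993.
\bibitem{Pasillas} W. Pasillas-L\'epine and W. Respondek, ``On the geometry of Goursat structures,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 6, 2001.
\bibitem{LiuSussmann} W. Liu and H. J. Sussmann, ``Shortest paths for sub-Riemannian metrics on rank-two distributions,'' \emph{Mem. Amer. Math. Soc.}, vol. 118, 1995.
\bibitem{AgrachevSarychev} A. A. Agrachev and A. V. Sarychev, ``Abnormal sub-Riemannian geodesics: Morse index and rigidity,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 13, 1996.
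\bibitem{Arutyunov} A. V. Arutyunov, \emph{Optimality Conditions: Abnormal and Degenerate Problems}. Kluwer, 2000.
\bibitem{Morbidelli} D. Morbidelli, ``On the inner cone property for convex sets in two-step Carnot groups, with applications to monotone sets,'' arXiv:1808.06513, 2018.
\bibitem{JSS} F. Jean, M. Sigalotti, and A. Socionovo, ``A note on pliability and the openness of the multiexponential map in Carnot groups,'' arXiv:2507.13049, 2025.
\bibitem{Alamir} M. Alamir, ``Stability proof for nonlinear MPC design using monotonically increasing weighting profiles without terminal constraints,'' \emph{Automatica}, vol. 87, 2018.
\bibitem{Ghys} \'E. Ghys, S. Tabachnikov, and V. Timorin, ``Osculating curves: Around the Tait--Kneser theorem,'' \emph{Math. Intelligencer}, vol. 35, 2013.
\bibitem{Jean} F. Jean, \emph{Control of Nonholonomic Systems: From Sub-Riemannian Geometry to Motion Planning}. Springer, 2014.
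\end{thebibliography}
\end{document}
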